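\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\st}[2]{\langle #1,\,#2\rangle}
\newcommand{\tostar}{\stackrel{*}{\mapsto}}
\newcommand{\fromstar}{\stackrel{*}{\mapsfrom}}
\newcommand{\ent}{\models_{\mathcal B}}
\newcommand{\where}{\mathrel{\mbox{\normalfont\scshape where}}}
\newcommand{\inv}{\mathtt{inv}}
\newcommand{\eqv}{\mathtt{equiv}}
\newcommand{\enabled}{\mathtt{enabled}}
\newcommand{\fresh}{\mathtt{freshVars}}
\newcommand{\failure}{\mathit{failure}}

\title{Confluence of terminating CHR programs:\\
a short proof for invariants and modulo equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Confluence of terminating CHR programs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Christiansen and Kirkeby characterized confluence of terminating
Constraint Handling Rules (CHR) programs, under an invariant and modulo an
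equivalence, by split joinability of critical meta level corners.
We give a short, self-contained proof of this criterion, for the same
logic-based semantics and for arbitrary invariants and equivalences.
Conjoining the built-in stores of two competing transitions shows at once
that their results join or that they instantiate a critical corner.
A short argument about final states then replaces the appeal to Newman's and
Huet's lemmas. The printed definitions need three small corrections, without
which the criterion is false; we prove the corrected statement and justify
each correction by a counterexample.
\end{abstract}

\section{Introduction}

A nondeterministic program is confluent when the choices made during a
computation can always be reconciled later. For many programs in Constraint
Handling Rules, CHR, this holds only for the intended states, described by an
invariant, and only up to an equivalence that ignores inessential differences.

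\begin{example}\label{ex:best}
The following rule, in which \texttt{true} denotes the empty body, selects a
candidate with the highest score.
\begin{verbatim}
cand(X,P) \ cand(Y,Q) <=> P >= Q | true.
\end{verbatim}
The query \texttt{cand(a,1),} \texttt{cand(b,1)} may end with either candidate,
so we need an equivalence that looks at the scores only. The natural invariant
says that names are constants and scores are integers.
\end{example}

The main result of Christiansen and Kirkeby~\cite[Lemma~5]{CK} says that a
terminating program, under the logic-based semantics, is confluent in this
sense exactly when its critical meta level corners are split joinable.
We prove both directions from the definitions, corrected as explained in
Section~\ref{sec:original}.

\subsection{Related work}

Critical pair criteria for CHR go back to Abdennadher, Fr\"uhwirth and
Meuss~\cite{Abd,AFM}, whose proofs go through the possible combinations of
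transition kinds. Duck et al.~\cite{DSS} added invariants, and Gall and
Fr\"uhwirth~\cite{GF} treat equivalences that are compatible with the merging
of states.

The closest work is~\cite{CK} and its counterparts for a Prolog-based
semantics~\cite{CKfac,CKsolver}. In~\cite{CK}, critical pre-corners are built
at the object level and carried to the meta level by an abstract simulation.
The passage from local confluence to confluence is left to the lemmas of
Newman~\cite{Newman} and Huet~\cite{Huet}. Huet proves his lemma by induction
over a specially constructed well-founded ordering on pairs of states, with
several cases of diagram pasting. The detailed proofs for~\cite{CK} are
deferred to a report~\cite{CKreport} that we have not been able to consult;
our comparison is with the route laid out in~\cite{CK,CKfac,CKsolver}.

Several of our ingredients are borrowed. We keep the usual division into a
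local and a global argument. Lemma~\ref{lm:split}, including the idea of
splitting into single instances, is due to Christiansen and Kirkeby;
see~\cite[Prop.~6]{CKsolver} for the Prolog-based version. The treatment of
states as equivalence classes, with properties (V1) and (V2) below, comes from
Raiser et al.~\cite{RBF}. Studying confluence modulo equivalence through final
states goes back to Aho, Sethi and Ullman~\cite{ASU,Sethi}. Step~(ii) in our
proof of Lemma~\ref{lm:final} is the familiar normal form proof of Newman's
lemma~\cite{Bar}. Step~(i), which makes that proof work modulo equivalence, is
elementary and may be folklore.

\subsection{Contributions}

The contribution is the proof, which is simpler in three respects.
\begin{itemize}
\item The two hypotheses of Huet's lemma are used one after the other instead
of in a joint induction. The auxiliary ordering and the case analysis
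disappear, and plain confluence needs no separate treatment.
\item Two transitions from one state may use different representations of it.
A single conjunction, read off from the definition of variants, aligns them
and also supplies the instance of the critical corner. No intermediate layer of
object level pre-corners is needed.
\item Rule applications and built-in transitions are written in one form, so
one calculation covers all pairs of independent transitions, including those
that fail.
\end{itemize}
No earlier result on confluence or simulation is assumed.

\subsection{Overview}

Section~\ref{sec:basic} treats arbitrary transition systems.
Section~\ref{sec:chr} recalls CHR, and Section~\ref{sec:meta} its meta level.
Section~\ref{sec:main} proves the criterion and compares our definitions with
the printed ones. Section~\ref{sec:concl} concludes.

\section{Basic concepts: confluence, corners and final states}\label{sec:basic}

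Let $\mapsto$ be a transition relation on a set of states, and $\tostar$ its
reflexive, transitive closure. An \emph{invariant} $I$ is a set of states closed
under $\mapsto$. We fix $I$ and an equivalence relation $\approx$ on $I$, and the
following notions refer to states in $I$ only.

A state is \emph{final} if no transition leaves it, and the system is
\emph{terminating} if it has no infinite path. States $s,t$ are
\emph{joinable} if $s\tostar u\approx v\fromstar t$ for some $u,v$.
The system is \emph{confluent modulo $\approx$} if
\[
 s'\fromstar s\approx t\tostar t'
 \quad\Rightarrow\quad \mbox{$s'$ and $t'$ are joinable.}
\]
Plain confluence is the case where $\approx$ is the identity.
An \emph{$\alpha$ corner} has the form $s_1\mapsfrom s_0\mapsto s_2$, and a
\emph{$\beta$ corner} the form $s_1\approx s_0\mapsto s_2$. A corner is joinable
if its \emph{wings} $s_1,s_2$ are.

\begin{lemma}[Newman, Huet]\label{lm:final}
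A terminating system is confluent modulo $\approx$ if and only if all its
corners are joinable.
\end{lemma}

\begin{proof}
Joinability of corners is a special case of confluence modulo $\approx$.
Conversely, let all corners be joinable. Write $N(s)$ for the set of
$\approx$-classes of final states reachable from $s$.

(i) \emph{If $s,t$ are joinable, then $N(s)\cap N(t)\neq\emptyset$.}
Take paths from $s$ and $t$ with equivalent ends $u\approx v$. Suppose that one
end is not final, say $u\mapsto u'$. Joining the $\beta$ corner
$v\approx u\mapsto u'$ extends the two paths so that their ends are again
equivalent and their total length has grown. If this went on forever, one of
the paths would become infinite. So eventually both ends are final.

(ii) \emph{Each $N(s)$ is a singleton.}
Use well-founded induction along $\mapsto$. The claim is clear for final $s$.
Otherwise $N(s)$ is the union of the singletons $N(s')$ with $s\mapsto s'$.
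Any two such successors are the wings of an $\alpha$ corner, so these singletons
coincide by~(i).

Now $s'\fromstar s\approx t\tostar t'$ gives $N(s')=N(s)=N(t)=N(t')$ by (i)
and~(ii). Thus $s'$ and $t'$ reach equivalent final states.\qed
\end{proof}

\section{Constraint Handling Rules}\label{sec:chr}

\subsection{Syntax}

Constraint atoms are either \emph{user constraints} or \emph{built-ins}. The
built-ins include equality and are interpreted by a first-order theory
$\mathcal B$. Satisfiability and logical equivalence refer to $\mathcal B$, and
$F\ent F'$ means $\mathcal B\models\forall(F\to F')$.
A program is a set of \emph{rules}
\[
 K\,\backslash\,R\;\;\texttt{<=>}\;\;G\mid C .
\]
The \emph{head} $H=K\uplus R$ is a non-empty multiset of user constraints, of
which $K$ are kept and $R$ removed. The \emph{guard} $G$ is a conjunction of
built-ins, and the \emph{body} $C$ is a multiset of constraints. The variables
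$L$ of the rule that are absent from $H$ are \emph{local}.
A \emph{pre-application} is obtained by substituting terms for the head
variables and renaming $L$ to distinct variables not occurring in those terms.

\subsection{The logic-based semantics}

A \emph{state representation} $\st SB$ consists of a finite multiset $S$ of
constraints and a conjunction $B$ of built-ins. If the occurrences in two
multisets $S,S'$ have been paired off, with partners having the same predicate,
then $S{=}S'$ denotes the conjunction that equates the arguments of partners.

Two representations $\st SB$ and $\st{S'}{B'}$ are \emph{variants} if $B$ and
$B'$ are both unsatisfiable or if, after their variables $V$ and $V'$ have been
renamed apart, some pairing satisfies
\begin{equation}\label{eq:variant}
 B\ent\exists_{V'}(S{=}S'\land B')
 \qquad\mbox{and}\qquad
 B'\ent\exists_{V}(S{=}S'\land B).
\end{equation}
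A \emph{state} is a class of variants, denoted by any of its members; the
unsatisfiable representations form the state $\failure$.
Condition~\eqref{eq:variant} says that, in each model of $\mathcal B$, the
arguments of $S$ take the same tuples of values under $B$ as those of $S'$ do
under $B'$. Hence neither of the following changes the state $\st SB$.
\begin{description}
\item[(V1)] Replacing an atom of $S$ by one that $B$ entails to be equal to it.
\item[(V2)] Replacing $B$ by $E$, where $B$ is equivalent to $\exists_Z E$ for
a possibly empty list $Z$ of variables not occurring in $\st SB$.
\end{description}

We write the two kinds of transition of~\cite{CK} in a common form.

\begin{definition}\label{def:action}
An \emph{action} $a=(K,R,G,C)$, with head $H=K\uplus R$, is either a
pre-application of a rule or $(\emptyset,\{b\},b,\emptyset)$ for a built-in $b$.
It is \emph{enabled} in $\st SB$ if $H\subseteq S$, $B$ is satisfiable and, in
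the case of a rule, its local variables $L$ do not occur in $\st SB$ and
$B\ent\exists_L G$. The \emph{transitions} are
\[
 \st SB\;\mapsto\;a\st SB,
 \qquad\mbox{where}\quad a\st SB=\st{(S\setminus R)\uplus C}{G\land B}
\]
and $a$ is enabled in $\st SB$.
\end{definition}
Any representation of a state may be used for a transition. As in~\cite{CK},
there is no propagation history. The parts of a second action $a'$ are written
with primes.

\section{The ground representation and splitting}\label{sec:meta}

At the meta level, each object expression is named by a ground term, in which a
variable \texttt{X} appears as the constant \texttt{'X'}. We identify
expressions with their names. To \emph{lift} an expression is to replace its
variables consistently by meta variables.

The meta level constraints include syntactic equality, $\inv(\Sigma)$ for
membership in $I$, and $\eqv(\Sigma,\Sigma')$ for $\approx$. The constraint
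$\fresh$ says that the listed variables are distinct and absent from its last
argument. There are also tests for satisfiability and entailment in
$\mathcal B$. For a lifted action $a$ whose head is part of the store of
$\Sigma$, we abbreviate by $\enabled(a,\Sigma)$ the conjunction expressing the
remaining conditions of Definition~\ref{def:action}. Further constraints, such
as types, are allowed.

A \emph{solution} of a conjunction $M$ of such constraints assigns object
expressions of the appropriate sorts to the meta variables and makes $M$ true.
We call $M$ \emph{consistent} if it has a solution. Under a consistent $M$,
terms $\Sigma,\Sigma'$ standing for state representations
\begin{itemize}
\item denote the same \emph{meta level state} if every solution makes them variants;
\item satisfy $\Sigma\approx\Sigma'$ if $M$ implies $\eqv(\Sigma,\Sigma')$;
\item satisfy $\Sigma\mapsto\Sigma'$ if $\Sigma'=a\Sigma$ for a lifted action
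$a$ such that $M$ implies $\inv(\Sigma)\land\enabled(a,\Sigma)$.
\end{itemize}
Meta level corners and their joinability are defined from these relations as in
Section~\ref{sec:basic}, and we append ``$\where M$'' to record the constraint.
Such a corner \emph{covers} the triples of states obtained by applying one
solution of $M$ to its three components.

\begin{definition}
A \emph{splitting} of a meta level corner $\Lambda$ is a set of meta level
corners, possibly infinite, which together cover exactly what $\Lambda$ covers.
The \emph{split joinable} corners form the least class that contains the
joinable corners, those that cover nothing, and every corner with a splitting
into members of the class.\footnote{One may wish to extend $M$ along a path by
constraints on auxiliary meta variables, for instance to name fresh variables.
Adding these at the start is a splitting with one member, so keeping $M$ fixed
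loses nothing.}
\end{definition}

\begin{lemma}\label{lm:split}
A meta level corner covers only object level corners. It is split joinable if
and only if all of these are joinable.
\end{lemma}

\begin{proof}
A solution of $M$ turns each of the three relations above into its object level
counterpart. So it turns corners into corners, and joinable corners into
joinable corners. As splitting preserves what is covered, ``only if'' follows by
induction on the definition of split joinability.

For ``if'', take a covered corner $\lambda$. Write it out together with two
joining paths, including the actions and representations used. This finite
diagram has variables $\texttt{X}_1,\dots,\texttt{X}_n$. Lift it, using meta
variables $x_1,\dots,x_n$, and constrain each $x_i$ to equal the name of
$\texttt{X}_i$. Every solution gives back the original diagram, so all its links
hold at the meta level. The lifted corner is therefore joinable and covers just
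$\lambda$. These corners, one for each $\lambda$, form the required
splitting.\qed
\end{proof}

\section{Confluence under invariant and modulo equivalence}\label{sec:main}

\subsection{Critical corners and the criterion}

\begin{definition}\label{def:critical}
Let $S^+$, $B^+$ and $\Sigma$ be fresh meta variables. The \emph{critical
corners} are those of the following corners whose constraint is consistent.

$(\alpha)$ Take lifted rules $a,a'$, renamed apart; they may be copies of one
rule. Pair off some $A\subseteq H$ with some $A'\subseteq H'$, where $A$ contains
an occurrence from $R$. With $E=(A{=}A'\land B^+)$, the terms
\[
 \Sigma_0=\st{H\uplus(H'\setminus A')\uplus S^+}{E},\qquad
 \Sigma_0'=\st{(H\setminus A)\uplus H'\uplus S^+}{E}
\]
denote the same state by {\rm(V1)}. The corner is
$a\Sigma_0\mapsfrom\Sigma_0\mapsto a'\Sigma_0'\where M$, with
\[
 M=\inv(\Sigma_0)\land\enabled(a,\Sigma_0)\land\enabled(a',\Sigma_0')
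   \land\fresh(L,L',\Sigma_0).
\]

$(\beta)$ Let $a$ be a lifted rule, or the action of a built-in whose arguments
are distinct meta variables. With $\Sigma_0=\st{H\uplus S^+}{B^+}$, the corner is
\[
 \Sigma\approx\Sigma_0\mapsto a\Sigma_0\;\where\;
 \inv(\Sigma_0)\land\enabled(a,\Sigma_0)\land\eqv(\Sigma_0,\Sigma).
\]
\end{definition}

\begin{lemma}\label{lm:cover}
Every object level corner is joinable or is covered by a critical corner, up to
exchanging the wings of an $\alpha$ corner.
\end{lemma}

\begin{proof}
A $\beta$ corner $s_1\approx\st{H\uplus U}{B}\mapsto a\st{H\uplus U}{B}$ is
covered: instantiate the lifted rule or built-in to $a$, and take $S^+=U$,
$B^+=B$ and for $\Sigma$ a representation of $s_1$.

Consider an $\alpha$ corner with $s_0=\st SB=\st{S'}{B'}$, $s_1=a\st SB$ and
$s_2=a'\st{S'}{B'}$. Rename the second transition so that it shares no variable
with the first. Since $s_0\neq\failure$, some pairing of $S$ with $S'$
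satisfies~\eqref{eq:variant}. Put
\[
 D\;=\;(B\land B'\land S{=}S').
\]
By~\eqref{eq:variant}, $B$ is equivalent to $\exists_{V'}D$, and $B'$ to
$\exists_V D$. So (V2) lets $D$ replace $B$ on both sides of the first
transition, and $B'$ on both sides of the second.

Fix the occurrences that make up $H$ in $S$ and $H'$ in $S'$. Let
$A\subseteq H$ consist of those with a partner in $H'$, and let $A'\subseteq H'$
be these partners. Let $U\subseteq S$ consist of the occurrences that are
neither in $H$ nor paired with one in $H'$. Exchanging atoms for their partners
by (V1), we obtain
\begin{equation}\label{eq:aligned}
 s_0=\st TD=\st{T'}D,\qquad s_1=a\st TD,\qquad s_2=a'\st{T'}D,
\end{equation}
where $T=H\uplus(H'\setminus A')\uplus U$ and
$T'=(H\setminus A)\uplus H'\uplus U$. Both actions are still enabled, because
$D$ is satisfiable and entails $B$ and $B'$, and no local variable of either
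action occurs in $T$, $T'$ or $D$.

\smallskip\noindent
\emph{Case 1: a shared occurrence is removed.} By symmetry, let $A$ contain an
occurrence from $R$. If it is a user constraint, both actions come from rules.
Then~\eqref{eq:aligned} is the instance of a critical $\alpha$ corner given by
$a$, $a'$, $S^+=U$ and $B^+=D$; note that $D$ already contains $A{=}A'$. If it is
a built-in $b$, with partner $b'$, then
$s_1=\st U{b\land D}=\st U{b'\land D}=s_2$.

\smallskip\noindent
\emph{Case 2: all shared occurrences are kept,} that is, $A\subseteq K$ and
$A'\subseteq K'$. By (V1),
$s_1=\st{(K\setminus A)\uplus C\uplus H'\uplus U}{G\land D}$. Let
\[
 t=\st{(K\setminus A)\uplus C\uplus K'\uplus C'\uplus U}{G\land G'\land D}.
\]
If $G\land D$ is unsatisfiable, then $s_1=\failure=t$. Otherwise $a'$ is enabled
in this representation of $s_1$: its head is present, its local variables are
absent, and $G\land D$ entails $B'$. Then $s_1\mapsto t$. By (V1), the state $t$
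is symmetric in the two actions, so also $s_2\tostar t$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let a CHR program under the logic-based semantics have an invariant $I$, on
which it terminates, and let $\approx$ be any equivalence on $I$. The program is
confluent modulo $\approx$ under $I$ if and only if its critical corners
(Definition~\ref{def:critical}) are split joinable. When $\approx$ is the
identity, the critical $\beta$ corners may be omitted.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:final}, the program is confluent modulo $\approx$ exactly when
all object level corners are joinable. By Lemma~\ref{lm:cover}, this holds
exactly when those covered by critical corners are joinable. By
Lemma~\ref{lm:split}, that is split joinability of the critical corners. When
$\approx$ is the identity, every $\beta$ corner $s_0\approx s_0\mapsto s_2$ is
joined by its own transition.\qed
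\end{proof}

\begin{example}[Continuing Example~\ref{ex:best}]\label{ex:cont}
Let $I$ consist of the states $\st S{\mathit{true}}$ in which all atoms are
\texttt{cand($c$,$n$)} with $c$ a constant and $n$ an integer. Let $\approx$
relate states with the same multiset of scores. Each transition removes an
atom, so the program terminates. By Lemma~\ref{lm:split}, we may check each
critical corner on the corners it covers. There are four overlaps.

In two of them the removed atoms are partners, and the wings coincide. In the
third, the only shared atom is removed by $a$ and kept by $a'$. The atom kept by
$a$ then has the highest of the three scores, and one more transition from each
wing leaves only that atom and the context. In the fourth, each action removes
the atom that the other keeps. The two scores are equal, so the wings are
equivalent. Finally, in a $\beta$ corner $s_1\approx s_0\mapsto s_2$, the rule
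applies in $s_1$ to atoms with the same two scores, giving a state equivalent to
$s_2$. So the program is confluent modulo $\approx$ under $I$.
\end{example}

\subsection{Relation to the original formulation}\label{sec:original}

Theorem~\ref{thm:main} is Lemma~5 of~\cite{CK}, whose arXiv version we follow,
with three corrections to the definitions. None restricts the program, the
invariant or the equivalence, and each is needed.

\begin{enumerate}
\item \emph{Confluence modulo $\approx$ starts from two equivalent states.}
Section~2 of~\cite{CK} starts from a single state. The program
\texttt{a <=> b}, with $I=\{\texttt a,\texttt b,\texttt c\}$ and only
\texttt a and \texttt c identified, has that weaker property, but the corner
$\texttt c\approx\texttt a\mapsto\texttt b$ is not joinable. We use Huet's
definition, as does~\cite{CKsolver}. The ``if'' direction of the theorem implies
the weaker property too.

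\item \emph{An overlap may include kept atoms of both rules.}
Definition~4 of~\cite{CK} requires $A\subseteq R$. This misses the fourth overlap
of Example~\ref{ex:cont}, and would declare that program confluent under $I$
with $\approx$ the identity. Our condition is that of~\cite[Def.~4]{CKsolver}.

\item \emph{Wings are compared solution by solution.}
Read literally, Definition~4 of~\cite{CK} discards an overlap whose wings are
variants, and Definition~5 identifies meta level states that cover the same set.
Take the rules \texttt{p(X,Y) <=> q(X)} and \texttt{p(X,Y) <=> q(Y)}, and let $I$
consist of the single atoms \texttt{p($m$,$n$)} and \texttt{q($n$)} for integers
$m,n$. The wings are the same in both senses, although \texttt{p(0,1)} has two
final states. It is harmless to discard corners whose wings agree under every
solution.
\end{enumerate}

The remaining differences are matters of reading. We take the modal test on the
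built-in store in Definitions~7--9 of~\cite{CK} to be satisfiability of the whole
store, in line with its stated purpose of excluding failed states. The removal of
$R$ from an overlap is understood modulo $A{=}A'$. Finally, Definition~8
of~\cite{CK} keeps $G\land G'$ in all three built-in stores, and we understand its
freshness test as not applying to these guards themselves. That version covers
the same corners as ours: entailed guards can be added by (V2), and stored guards
can be copied into $B^+$ with their local variables renamed. By
Lemma~\ref{lm:split}, split joinability depends only on what is covered.

\section{Conclusion}\label{sec:concl}

For terminating programs under the logic-based semantics, the corrected
criterion of Christiansen and Kirkeby follows from three short, independent
lemmas. Termination is used only in Lemma~\ref{lm:final}, and the logical nature
of the built-ins only in Lemma~\ref{lm:cover}. Nothing is required of the
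invariant beyond closure under transitions, and nothing of the equivalence.
As in the original, splittings may be infinite, so the criterion is not a
decision procedure. Propagation histories and non-logical built-ins lie outside
the semantics of~\cite{CK} and have not been treated here.

\begin{thebibliography}{99}

\bibitem{Abd}
Abdennadher, S.: Operational semantics and confluence of constraint propagation
rules. In: CP 1997. LNCS, vol.~1330, pp.~252--266. Springer (1997)

\bibitem{AFM}
Abdennadher, S., Fr\"uhwirth, T., Meuss, H.: Confluence and semantics of
constraint simplification rules. Constraints 4(2), 133--165 (1999)

\bibitem{ASU}
Aho, A.V., Sethi, R., Ullman, J.D.: Code optimization and finite Church-Rosser
systems. In: Design and Optimization of Compilers. Prentice-Hall (1972)

\bibitem{Bar}
Barendregt, H.P.: The Lambda Calculus: Its Syntax and Semantics, revised edn.,
Section~3.1. North-Holland (1984)

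\bibitem{CKfac}
Christiansen, H., Kirkeby, M.H.: On proving confluence modulo equivalence for
Constraint Handling Rules. Formal Aspects of Computing 29(1), 57--95 (2017)

\bibitem{CK}
Christiansen, H., Kirkeby, M.H.: Confluence of CHR revisited: invariants and
modulo equivalence. In: LOPSTR 2018. LNCS, vol.~11408, pp.~94--111. Springer
(2019). arXiv:1805.10438

\bibitem{CKreport}
Christiansen, H., Kirkeby, M.H.: Confluence of CHR revisited: invariants and
modulo equivalence [Extended version with proofs]. Report, Roskilde University
(2018)

\bibitem{CKsolver}
Christiansen, H., Kirkeby, M.H.: Towards a constraint solver for proving
confluence with invariant and equivalence of realistic CHR programs.
arXiv:1808.08094 (2018)

\bibitem{DSS}
Duck, G.J., Stuckey, P.J., Sulzmann, M.: Observable confluence for Constraint
Handling Rules. In: ICLP 2007. LNCS, vol.~4670, pp.~224--239. Springer (2007)

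\bibitem{GF}
Gall, D., Fr\"uhwirth, T.: Confluence modulo equivalence with invariants in
Constraint Handling Rules. In: FLOPS 2018. arXiv:1802.03381

\bibitem{Huet}
Huet, G.: Confluent reductions: abstract properties and applications to term
rewriting systems. Journal of the ACM 27(4), 797--821 (1980)

\bibitem{Newman}
Newman, M.H.A.: On theories with a combinatorial definition of ``equivalence''.
Annals of Mathematics 43(2), 223--243 (1942)

\bibitem{RBF}
Raiser, F., Betz, H., Fr\"uhwirth, T.: Equivalence of CHR states revisited.
In: 6th International Workshop on Constraint Handling Rules (2009)

\bibitem{Sethi}
Sethi, R.: Testing for the Church-Rosser property. Journal of the ACM 21(4),
671--679 (1974)

\end{thebibliography}
\end{document}
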